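# Exact smoothness conditions on the weights of one-step weighted $M$-estimators with linear-fractional preliminary estimators

Claude

*Autonomous unpublished manuscript*

*Summary:* We consider one-step weighted $M$-estimators for arrays of independent observations, under the usual regularity conditions and a moment condition of order greater than two. The preliminary estimator is linear, linear-fractional, or more generally a Lipschitz function of finitely many sums. We characterize the moduli of continuity of the weights that guarantee the standard normal limit throughout this class. The critical modulus is $(\log\frac1u\,\log\log\frac1u)^{-1/2}$, and the range of sufficiency strictly exceeds that of uniform limit theorems. At the critical modulus, for preliminary estimators based on one sum, the worst-case standardized asymptotic bias is $\sqrt\pi/2$ in a natural normalization. The lower bounds use weights depending on the sample size, and hold already for Bernoulli trials and a linear unbiased preliminary estimator. The upper bounds follow from a new inequality for the entropy of a sum of independent random variables.

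## 1. Introduction

**1.1.** Let $X_1,\dots,X_n$ be independent observations and $\theta$ an unknown real parameter. Given estimating functions $M_i(t,x)$ with $\mathbf EM_i(\theta,X_i)=0$, weights $h_i(t)$, and a consistent preliminary estimator $\theta_n^*$, Linke [13] studies the *one-step weighted $M$-estimator*

$$\theta_n^{**}=\theta_n^*-\sum_{i=1}^n h_i(\theta_n^*)M_i(\theta_n^*,X_i)\Big/\sum_{i=1}^n h_i(\theta_n^*)M_i'(\theta_n^*,X_i).\tag{1}$$

An advantage of (1) over the ordinary Newton step is that the weights are never differentiated. This raises the question of how rough they may be.

Put

$$I_n=\sum_{i=1}^n h_i^2(\theta)\mathbf EM_i^2(\theta,X_i),\qquad J_n=\sum_{i=1}^n h_i(\theta)\mathbf EM_i'(\theta,X_i),\qquad T_n=\frac{J_n}{\sqrt{I_n}}(\theta_n^{**}-\theta).\tag{2}$$

Theorem 1 of [13] gives $T_n\Rightarrow\mathcal N(0,1)$ under regularity conditions and the hypothesis

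$$\delta_n:=\sum_{i=1}^n\big(h_i(\theta_n^*)-h_i(\theta)\big)M_i(\theta,X_i)\big/\sqrt{I_n}\ \xrightarrow{p}\ 0.\tag{3}$$

The preliminary estimators in all the examples of [13] are *linear-fractional*:

$$\theta_n^*-\theta=\sum_{i=1}^n u_i(X_i)\Big/\Big(1+\sum_{i=1}^n v_i(X_i)\Big),\tag{4}$$

where both sums tend to zero. Proposition 1 of [13] verifies (3) for such estimators when the weights are Hölder with exponent $p$. In the standard setting it requires accuracy $o(n^{-(1/p-1)/2})$, so it needs $p>1/2$ even at the rate $n^{-1/2}$.

**1.2.** We determine how far this can be improved. For a modulus of continuity $\omega$ set

$$A_n(\omega)=\int_0^n\frac{\omega(e^{-x})\,dx}{\sqrt{x\log(en/x)}}.\tag{5}$$

We prove that $T_n\Rightarrow\mathcal N(0,1)$ for all models, weights of modulus $\omega$, and preliminary estimators satisfying the conditions of §2 *if and only if* $A_n(\omega)\to0$. These conditions admit (4) and include a moment of order $2+\gamma$.

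For example, let

$$\omega_\beta(u)=\Big(\log\frac1u\Big)^{-1/2}\Big(\log\log\frac1u\Big)^{-\beta}\quad\text{for small }u.\tag{6}$$

The substitution $x=n^t$ shows that $A_n(\omega_\beta)$ tends to $0$, $\pi$ or $\infty$ according as $\beta>1/2$, $\beta=1/2$ or $\beta<1/2$. At $\beta=1/2$ we also find the worst-case asymptotic bias for preliminary estimators based on a single sum.

The threshold has the following explanation. The distant digits of a linear statistic can store sums of the observations over many blocks. Rough weights can read these digits and become correlated with the errors. Storing $m$ block sums *additively* takes of order $m\log(n/m)$ digits rather than $m$, and the main work is to prove that this extra logarithm cannot be avoided.

**1.3.** One-step estimation goes back to Fisher [7], Le Cam [11] and, in regression, Bickel [3]. Estimated weights in heteroscedastic models are treated, for example, in [5] and [16]. The closest work on (3) that uses the structure (4) is [12]–[14].

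Empirical process theory already gives more than the Hölder conditions above. The Jain–Marcus theorem [9], in its form for arrays [19, §2.11], implies (3) for *every* consistent $\theta_n^*$ if our moment condition holds and $\int_1^\infty\omega(e^{-x})x^{-1/2}dx<\infty$. This covers all Hölder exponents, and (6) with $\beta>1$. It is the best earlier sufficient condition on the modulus that we know. No argument that ignores the structure of $\theta_n^*$ can reach $1/2<\beta\le1$ (Remark 1).

Bounding bias by information is an idea of Russo and Zou [17], combined with chaining in [1]. For a lazy random walk, the entropy increment dominates, up to a constant, the squared total variation distance between the law of the walk and its shift by a step ([6], [2]; see also [8, §3]). For abelian groups, Theorem 3 gains a logarithmic factor over the resulting entropy bound, allows different distributions of the summands, and has a sharp constant. Its proof uses the projection of scores due to Stam [18] and Blachman [4] (see [10] for a discrete version), and a discrete analogue of an estimate of Lions and Toscani [15].

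**1.4.** The paper is organized as follows. In §2 we state the upper bounds, the lower bounds and the entropy inequality. Two regression examples are given in §3. All proofs are in §4.

## 2. Main results

**2.1.** We begin with sufficient conditions. A *modulus* is a continuous, nondecreasing, subadditive function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The modulus, the open interval $\Theta$ and the point $\theta\in\Theta$ are fixed. As in [13], the distributions and the functions $h_i$, $M_i$ may depend on $n$. We use the following assumptions.

$(\mathbf C_1)$. The observations are independent. Each $M_i(\cdot,X_i)$ is a.s. an indefinite integral of $M_i'(\cdot,X_i)$ on $\Theta$, and $\mathbf EM_i(\theta,X_i)=0$. The quantities $I_n$, $J_n$ are finite and nonzero for large $n$, and

$$\sum_{i=1}^n h_i(\theta)M_i'(\theta,X_i)/J_n\xrightarrow{p}1,\qquad \zeta_n:=-\sum_{i=1}^n h_i(\theta)M_i(\theta,X_i)/\sqrt{I_n}\Rightarrow\mathcal N(0,1).$$

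$(\mathbf C_2)$. For some numbers $\bar h_i>0$, we have $|h_i(s)-h_i(t)|\le\bar h_i\,\omega(|s-t|)$ for all $s,t\in\Theta$.

$(\mathbf C_3)$. With probability tending to 1, $\theta_n^*=F_n(W_n)$, where $W_n=\sum_{i=1}^n\psi_i(X_i)\xrightarrow{p}0$ in $\mathbb R^d$ and $d$ is fixed. Here $F_n(0)=\theta$, and the $F_n$ are uniformly Lipschitz on a fixed neighbourhood of zero.

$(\mathbf C_4)$. With $u=|\theta_n^*-\theta|$,

$$\Big(\frac u{\sqrt{I_n}}+\frac1{|J_n|}\Big)\sum_{i=1}^n\big(|h_i(\theta)|+\bar h_i\omega(u)\big)\sup_{|t-\theta|\le u}|M_i'(t,X_i)-M_i'(\theta,X_i)|\xrightarrow{p}0,$$

$$\omega(u)\sum_{i=1}^n\bar h_i|M_i'(\theta,X_i)|\big/|J_n|\xrightarrow{p}0.$$

Put

$$\xi_i=\bar h_iM_i(\theta,X_i)\sqrt{n/I_n},\qquad \sigma_n^2=\frac1n\sum_{i=1}^n\mathbf E\xi_i^2,\qquad \sigma=\limsup\sigma_n.\tag{7}$$

$(\mathbf C_5)$. For some $\gamma>0$, we have $\ n^{-1}\sum_{i=1}^n\mathbf E|\xi_i|^{2+\gamma}=O(1)$.

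We write $(C)$ for all five conditions together. The functions $F_n$ and $\psi_i$ may depend on $\theta$. Thus $(C_3)$ holds with $d=1$ for consistent linear estimators and with $d=2$ for (4). Condition $(C_4)$ controls the usual Newton remainder, as $(R_4)$ and $(R_5)$ do in [13].

**Theorem 1.** *Let $(C)$ hold.*

*(a) If $A_n(\omega)\to0$, then (3) holds and $T_n\Rightarrow\mathcal N(0,1)$.*

*(b) If $\omega(u)\le(\kappa+o(1))\,\omega_{1/2}(u)$ as $u\to0$, then $\{T_n\}$ is tight, and the mean of each of its subsequential limit laws is at most $\kappa\sigma\sqrt{\pi d}/2$ in absolute value.*

On the scale (6), the second moments used in [13] suffice as soon as $\theta_n^*$ has some polynomial rate.

**Proposition 1.** *Let $(C_1)$–$(C_4)$ hold, $\sigma<\infty$, and $n^a(\theta_n^*-\theta)\xrightarrow{p}0$ for some $a>0$. If $\omega=O(\omega_\beta)$ at zero with $\beta>1/2$, then (3) holds and $T_n\Rightarrow\mathcal N(0,1)$.*

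**2.2.** We turn to lower bounds. Let $\Theta=\mathbb R$ and $M_i(t,x)=t-x$, so that (1) is a weighted mean. Call an array *admissible* if the $X_i$ are independent, take values in $\{-1,0,1\}$, and satisfy

$$\mathbf EX_i=\theta,\qquad \max_i|\operatorname{Var}X_i-v|\to0\quad\text{for some }v>0.$$

Bernoulli trials with any success probability $\theta\in(0,1)$ are admissible.

**Theorem 2.** *(a) For every modulus $\omega$ there are numbers $c_i$ and functions $h_i$, depending only on $n$ and $\omega$, such that*

$$\sum_{i=1}^nc_i=1,\qquad\Big|c_i-\frac1n\Big|\le\frac1{n^2},\qquad|h_i-1|\le\omega(n^{-2}),\qquad|h_i(s)-h_i(t)|\le\omega(|s-t|),\tag{8}$$

*and the following holds with $\theta_n^*=\sum c_iX_i$. Every admissible array satisfies $(C)$ with $d=\sigma=1$, and*

$$T_n=(1+o_p(1))\big(\zeta_n+B_n+o_p(1)\big),\tag{9}$$

*where the $B_n$ are nonrandom and $B_n\ge c(v)A_n(\omega)-o(1)$ with $c(v)>0$.*

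*(b) If $\omega\sim\kappa\,\omega_{1/2}$ at zero with $\kappa>0$, then for each $\varepsilon>0$ one can choose $c_i$, $h_i$ so that the same holds with the bound on $B_n$ replaced by*

$$\liminf B_n\ge\kappa\sqrt\pi/2-\varepsilon.$$

**Corollary 1.** *For a given modulus $\omega$, the conditions $(C)$ imply $T_n\Rightarrow\mathcal N(0,1)$ if and only if $A_n(\omega)\to0$. For $\omega=\omega_{1/2}$ and $d=\sigma=1$, the supremum of the means of all possible limit laws of $T_n$ is $\sqrt\pi/2$.*

Necessity here refers to the whole class, not to each individual model. We do not claim that the constant in Theorem 1(b) is sharp for $d\ge2$.

*Remark 1.* Condition $(C_3)$ cannot be replaced by accuracy of $\theta_n^*$. For $\omega=\omega_\beta$ with $\beta\le1$, there are weights as in (8) and an estimator within $n^{-2}$ of the sample mean for which $T_n\xrightarrow{p}\infty$ for every admissible array. This is verified at the end of §4.3.

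*Remark 2.* The effect in Theorem 2 can be removed by rounding the summands. Suppose $(C)$ holds and the $\psi_i$ take values in $N^{-1}\mathbb Z^d$ for an integer $N=n^{O(1)}$. Then $T_n\Rightarrow\mathcal N(0,1)$ for *every* modulus $\omega$ (see the end of §4.2).

**2.3.** Theorem 1 rests on the following inequality. Let $U_1,\dots,U_n$ be independent random elements of a finite abelian group, and let $S=\sum U_i$. Denote by $\tau_i(a)\in[0,1]$ the total variation distance between the laws of $S-U_i$ and $S-U_i+a$. Put $\tau_i=\tau_i(U_i-U_i')$, where $U_i'$ is an independent copy of $U_i$. Let $H$ denote Shannon entropy, with natural logarithms.

**Theorem 3.** *We have*

$$H(S)\ge\frac1{16}\sum_{i=1}^n\mathbf E\,\tau_i^2\log\frac e{\tau_i}.\tag{10}$$

*Moreover, for each $\varepsilon\in(0,1)$ there is $t_\varepsilon>0$, depending only on $\varepsilon$, such that*

$$H(S)\ge(\pi-\varepsilon)\sum_{i=1}^n\mathbf E\,\tau_i^2\log^+\frac{t_\varepsilon}{\tau_i}.\tag{11}$$

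The constant $\pi$ is best possible. For $U_i$ uniform on $\{0,1\}\subset\mathbb Z/(n+2)\mathbb Z$ we have $H(S)\sim\frac12\log n$, while $\tau_i$ is $0$ or $(1+o(1))\sqrt{2/(\pi n)}$ with equal probabilities.

## 3. Applications to regression problems

Let $X_i=f_i(\theta)+\varepsilon_i$, where the errors are independent and centred, with variances proportional to $1/w_i(\theta)$. The one-step quasi-likelihood estimator of [13, §3.2] is (1) with $M_i(t,x)=f_i(t)-x$ and the optimal weights $h_i=w_if_i'$:

$$\theta_n^{**}=\theta_n^*+\sum_{i=1}^nw_i(\theta_n^*)f_i'(\theta_n^*)\big(X_i-f_i(\theta_n^*)\big)\Big/\sum_{i=1}^nw_i(\theta_n^*)f_i'(\theta_n^*)^2.\tag{12}$$

**Example 1.** Consider the Michaelis–Menten model $f_i(t)=a_i/(1+b_it)$ on a bounded interval $\Theta\subset(0,\infty)$. Suppose that $a_i$, $b_i$, $w_i(t)$ and the error variances are bounded away from zero and infinity, and that $\sup\mathbf E|\varepsilon_i|^3<\infty$. The estimator $\theta_n^*=\sum(a_i-X_i)/\sum b_iX_i$ satisfies

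$$\theta_n^*-\theta=-\sum(1+b_i\theta)\varepsilon_i\Big/\sum b_iX_i=O_p(n^{-1/2}),$$

so it has the form (4). The $f_i'$ are uniformly Lipschitz and $I_n\asymp J_n\asymp n$. Hence $(C)$ holds whenever the $w_i$ have a common modulus $\omega$. By Theorem 1, the estimator (12) is asymptotically normal with the quasi-likelihood variance if $A_n(\omega)\to0$. In particular, this holds for (6) with $\beta>1/2$.

**Example 2.** The failure in Theorem 2 occurs even for optimal weights. Take the $h_i$ and $c_i$ of Theorem 2(a). For $|\theta|<1/4$ and large $n$, let $X_i\in\{-1,0,1\}$ with

$$\mathbf P(X_i=\pm1)=\frac12\Big(\theta^2+\frac1{2h_i(\theta)}\pm\theta\Big).$$

This is a regression model with $f_i(t)=t$ and $w_i=h_i$, and it is admissible with $v=1/2$. The linear unbiased estimator $\theta_n^*$ already has the asymptotic quasi-likelihood variance. Yet for $\omega=\omega_\beta$ with $\beta<1/2$, the step (12) gives $\sqrt n(\theta_n^{**}-\theta)\xrightarrow{p}\infty$ at every such $\theta$.

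## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**4.1.** We first prove Theorem 3. Fix an element $a$ of the group. For a random element $Y$ with probability function $\mu$, put

$$\Delta(z)=\mu(z-a)-\mu(z),\qquad s(z)=\mu(z-a)+\mu(z),\qquad\rho=\Delta/s\quad(0/0=0).$$

Let $\varsigma$ be an independent fair sign, and set $V=a$ if $\varsigma=1$ and $V=0$ otherwise. Then $Y+V$ has probability function $s/2$, and

$$\rho_Y:=\rho(Y+V)=\mathbf E(\varsigma\mid Y+V).$$

The number $\mathbf E|\rho_Y|$ is the total variation distance between the laws of $Y$ and $Y+a$. Define

$$D(Y)=\mathbf E\rho_Y^2,\qquad D_\eta(Y)=\mathbf E\big[\rho_Y^2;\,|\rho_Y|\le\eta\big].$$

We have $\mathbf E\rho_Y=0$ and $\mathbf E\varsigma\rho_Y=D(Y)$. If $Y=Y_1+Y_2$ with independent summands, then also $\rho_{Y_1}=\mathbf E(\varsigma\mid Y_1+V,Y_2)$. Therefore

$$\mathbf E(\rho_Y\mid\varsigma)=\varsigma D(Y),\qquad\mathbf E(\rho_{Y_1}\mid Y+V)=\rho_Y,\qquad D(Y)\le D(Y_1).\tag{13}$$

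**Lemma 1.** *Let $U,U',Y$ be independent, with $U'$ a copy of $U$, and average $D(Y)$ and $D_\eta(Y)$ over $a=U-U'$. Then*

$$\mathbf ED(Y)\le2\big(H(Y+U)-H(Y)\big).$$

*For each $\varepsilon>0$ there is $\eta=\eta(\varepsilon)>0$ such that*

$$\mathbf ED_\eta(Y)\le(1+\varepsilon)\big(H(Y+U)-H(Y)\big).$$

*Proof.* Put $g=\mu(z-U)$, $g'=\mu(z-U')$ and $r=(g-g')/(g+g')$. The entropy increment is the sum over $z$ of $\mathbf Eg\log g-\mathbf Eg\log\mathbf Eg$, and $\mathbf ED(Y)$ is the sum of $\mathbf E\frac{g+g'}2r^2$. We compare these term by term. By homogeneity we may assume $\mathbf Eg=1$. The entropy term is then $\mathbf E\varphi(g)$, where

$$\varphi(g)=g\log g-g+1\ge\frac{(g-1)^2}{2\max(1,g)}.$$

The first assertion follows from

$$\frac{\varphi(g)+\varphi(g')}2-\varphi\Big(\frac{g+g'}2\Big)=\frac{g+g'}4\big[(1+r)\log(1+r)+(1-r)\log(1-r)\big]\ge\frac{g+g'}4r^2.$$

For the second, let a tilde denote truncation to $[1-\alpha,1+\alpha]$, where $0<\alpha<1$. If $|r|\le\eta$ and $\eta$ is small in terms of $\alpha$, then

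$$\frac{g+g'}2r^2\le\frac{(\tilde g-\tilde g')^2}{4(1-\alpha)}+\alpha\varphi(g).$$

Indeed, if $|g-1|\le\alpha/2$, neither value is truncated and the first term suffices. Otherwise $\varphi(g)\ge c(\alpha)g$, while the left side is at most $2\eta^2g$. Finally,

$$\mathbf E(\tilde g-\tilde g')^2\le2\mathbf E(\tilde g-1)^2\le4(1+\alpha)\mathbf E\varphi(g).$$

It remains to take $\alpha$ small. $\square$

**Lemma 2.** *If $Y=Y_1+Y_2$ with independent summands and $D(Y_1),D(Y_2)\le x$, then $\mathbf E|\rho_Y|^3\le9x^{3/2}$.*

*Proof.* Write $\bar f(z)=f(z+a)$, $r=\max(\rho,0)$ and $w=\Delta-\bar\Delta$. Then $\bar s=s-2\Delta+w$. Since $\bar\Delta\le\bar r\bar s$ and $r\Delta=r^2s$,

$$\bar r^2\bar s\ge2r\bar\Delta-r^2\bar s=r^2s+2r^3s-(2r+r^2)w.$$

Summation over the group gives $2\sum r^3s\le3\sum r|w|$.

Let $\Delta_j,s_j$ correspond to $Y_j$. Then $w=\overline{\Delta_1*\Delta_2}$ and $s+\bar s=\overline{s_1*s_2}$. By the Cauchy–Schwarz inequality,

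$$\sum\frac{w^2}{s+\bar s}\le\sum\frac{\Delta_1^2}{s_1}\sum\frac{\Delta_2^2}{s_2}\le4x^2,\qquad\sum|w|\le\sum|\Delta_1|\sum|\Delta_2|\le4x.$$

Where $r>0$ we have $\bar s\le s+|w|$. So, by (13),

$$\sum r^2(s+\bar s)\le4D(Y)+4x\le8x.$$

Hence $\sum r|w|\le\sqrt{32}\,x^{3/2}$ and $\sum r^3s\le9x^{3/2}$. Replacing $a$ by $-a$ gives the same bound for the negative part of $\rho$. Since $\mathbf E|\rho_Y|^3=\frac12\sum|\rho|^3s$, the lemma follows. $\square$

*Proof of Theorem 3.* For given $i$ and $a$, choose a subset $\mathcal A$ of $\{j:j\ne i\}$ by keeping each index independently with probability $p$. Let $\bar D(p)$ and $\bar D_\eta(p)$ be the averages over $\mathcal A$ of $D(\sum_{j\in\mathcal A}U_j)$ and $D_\eta(\sum_{j\in\mathcal A}U_j)$.

Add the summands of $S$ in the order given by independent uniform marks on $[0,1]$. Given that $i$ has mark $p$, its predecessors form such a subset $\mathcal A$. The entropy increments sum to $H(S)$, so Lemma 1 yields

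$$\sum_i\mathbf E\int_0^1\bar D(p)\,dp\le2H(S),\qquad\sum_i\mathbf E\int_0^1\bar D_\eta(p)\,dp\le(1+\varepsilon)H(S).\tag{14}$$

In the $i$th term, the expectation is over $a=U_i-U_i'$.

Now fix $i$, $a$ and $p$, and put $Y=S-U_i$, $\tau=\tau_i(a)$ and $m=\lfloor1/p\rfloor$. We may assume $\tau>0$. Place each $j\ne i$ independently in one of $2m$ cells, each with probability $p/2$, or in none. Join the cells in pairs, and let $Y_1,\dots,Y_m$ be the sums of the $U_j$ over the pairs.

For a fixed allocation, put $Z_l=\rho_{Y_l}-\varsigma D(Y_l)$. By (13), these variables are independent and centred conditionally on $\varsigma$, and

$$\mathbf EZ_l^2\le D(Y_l),\qquad\mathbf E(Z_l\mid Y+V)=(1-D(Y_l))\rho_Y.$$

Thus, for any $\Lambda\subset\{1,\dots,m\}$,

$$\tau\sum_{l\in\Lambda}\big(1-D(Y_l)\big)\le\mathbf E\Big|\sum_{l\in\Lambda}Z_l\Big|.\tag{15}$$

Take all $l$ and average over the allocation. This gives $\tau m(1-\bar D(p))\le\sqrt{m\bar D(p)}$. As $m\ge1/(2p)$, it follows that $\bar D(p)\ge\frac18\min(1,\tau^2/p)$. The integral of this bound over $p$ is $\frac18\tau^2\log(e/\tau^2)$, and (14) proves (10).

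For (11) we use the following bound for independent centred variables:

$$\mathbf E\Big|\sum Z_l\Big|\le\Big(\frac2\pi\sum\mathbf EZ_l^2\Big)^{1/2}+C\Big(\sum\mathbf E|Z_l|^3\Big)^{1/3}.\tag{16}$$

It is Lindeberg's replacement estimate for the function $\sqrt{z^2+b^2}$, whose third derivative is $O(b^{-2})$, with $b^3=\sum\mathbf E|Z_l|^3$.

Let $\varepsilon<1/3$ and $\eta=\eta(\varepsilon)$. We claim that there is $p_0=p_0(\varepsilon)\in(0,1)$ such that, with $y=\tau^2/p$,

$$\bar D_\eta(p)+\varepsilon\bar D(p/2)\ge\frac\pi2(1-3\varepsilon)y\qquad\text{whenever }p\le p_0\text{ and }y\le p_0.\tag{17}$$

This is clear if $\bar D(p/2)\ge2y/\varepsilon$. Otherwise put $x=4y/\varepsilon^2$, and let $\Lambda$ consist of the pairs in which both cell sums have $D\le x$. By Markov's inequality, $\mathbf E|\Lambda|\ge(1-\varepsilon)m$. For $l\in\Lambda$, relation (13) and Lemma 2 give

$$D(Y_l)\le x,\qquad\mathbf E|Z_l|^3\le72x^{3/2},\qquad\mathbf EZ_l^2\le D_\eta(Y_l)+9x^{3/2}/\eta.$$

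Apply (16) in (15) conditionally on $\varsigma$, and average using Jensen's inequality:

$$\tau m(1-\varepsilon)(1-x)\le\Big(\frac{2m}\pi\big(\bar D_\eta(p)+9x^{3/2}/\eta\big)\Big)^{1/2}+Cm^{1/3}x^{1/2}.$$

Divide by $\sqrt{my}$ and use $mp\ge1-p$. For $p_0$ so small that $x<1$, we get

$$\sqrt{1-p}\,(1-\varepsilon)(1-x)\le\Big(\frac{2\bar D_\eta(p)}{\pi y}+C_\varepsilon\sqrt y\Big)^{1/2}+C_\varepsilon m^{-1/6}.$$

Since $(1-\varepsilon)^2>1-3\varepsilon$, this proves (17) for small $p_0$.

If $\tau<p_0$, integrate (17) over $\tau^2/p_0\le p\le p_0$. By (14),

$$(1+5\varepsilon)H(S)\ge\pi(1-3\varepsilon)\sum_i\mathbf E\tau_i^2\log^+(p_0/\tau_i).$$

This is (11) after a change of $\varepsilon$. $\square$

**4.2.** We now prove the upper bounds. Put $\Omega(x)=\omega(e^{-x})$, and let $\nu$ be the measure $-d\Omega$. For $0<x\le n$ put

$$\ell(x)=\log\frac{en}x,\qquad q(x)=\sqrt{\frac x{\ell(x)}},\qquad\text{so that}\qquad q'(x)=\frac{1+1/\ell(x)}{2\sqrt{x\ell(x)}}.$$

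Thus $q$ increases, $q(x)/x$ does not increase, $q(n)=\sqrt n$, and $q(C\log n)=O(1)$. Also

$$\frac{A_n}2\le\int_0^n\Omega q'\,dx\le A_n,\qquad\int_a^bq\,d\nu+q(b)\Omega(b)=q(a)\Omega(a)+\int_a^b\Omega q'\,dx.\tag{18}$$

An *$x$-sum* is a statistic $S=\sum U_i(X_i)$ with summands in an abelian group of order at most $e^x$. Define

$$\Gamma(x)=\sup_S\ n^{-1/2}\sum_i\mathbf E\big|\mathbf E(\xi_i\mid S)\big|,$$

where the supremum is over all $x$-sums.

**Lemma 3.** *If $S$ is an $x$-sum and $|f_i|\le1$, then $\Xi=n^{-1/2}\sum f_i(S)\xi_i$ satisfies*

$$|\mathbf E\Xi|\le\Gamma(x),\qquad\|\Xi\|_2\le\sigma_n+2\Gamma(x).$$

*Proof.* The first bound is immediate. For a set $\mathcal A$ of indices, let $S'$ and $S''$ be the sums of the $U_i$ over $\mathcal A$ and over its complement. They are independent $x$-sums, and so

$$\sum_{i\in\mathcal A,\,j\notin\mathcal A}\mathbf Ef_i(S)f_j(S)\xi_i\xi_j\le\sum_{i\in\mathcal A,\,j\notin\mathcal A}\mathbf E|\mathbf E(\xi_i\mid S')|\ \mathbf E|\mathbf E(\xi_j\mid S'')|\le n\Gamma^2(x).$$

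Averaging over all $\mathcal A$ gives each ordered pair $i\ne j$ the weight $1/4$. Hence $\mathbf E\Xi^2\le\sigma_n^2+4\Gamma^2(x)$. $\square$

**Lemma 4.** *Under $(C_5)$, $\Gamma(x)\le Cq(x\wedge n)$. Moreover, $\Gamma(x)\le(2\sigma_n/\sqrt\pi+o(1))\,q(x)$ as $x/n\to0$, uniformly in $n$.*

*Proof.* Let $S$ be an $x$-sum and $\mu_i$ the probability function of $S-U_i$. Primes refer to an independent copy of $X_i$. Since $\mathbf E\xi_i=0$,

$$\mathbf E|\mathbf E(\xi_i\mid S)|=\frac12\sum_z\Big|\mathbf E(\xi_i-\xi_i')\big(\mu_i(z-U_i)-\mu_i(z-U_i')\big)\Big|\le\mathbf E|\xi_i-\xi_i'|\tau_i.$$

Let $(Z,\tau)$ be the pair $(|\xi_i-\xi_i'|,\tau_i)$ at a uniformly random index, and put $y=x/n$. It suffices to bound $\sqrt n\,\mathbf EZ\tau$. We have $\mathbf EZ^2=2\sigma_n^2$. As $H(S)\le x$, Theorem 3 gives

$$\mathbf E\tau^2\log(e/\tau)\le16y,\qquad(\pi-\varepsilon)\,\mathbf E\tau^2\log^+(t_\varepsilon/\tau)\le y.\tag{19}$$

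Write $\ell=\ell(x)$, $b=(2+\gamma)/\gamma$ and $t=\sqrt y\,\ell^b$. Then $\mathbf P(\tau>t)\le16\ell^{-2b}$. Hölder's inequality with exponents $2+\gamma$, $2$, $2b$ gives

$$\mathbf E[Z\tau;\tau>t]\le C\sqrt y/\ell.$$

For small $y$ we also have

$$\mathbf E[Z\tau;\tau\le t]\le\Big(\frac{2\sigma_n^2\,y}{(\pi-\varepsilon)\log(t_\varepsilon/t)}\Big)^{1/2},$$

and $\log(t_\varepsilon/t)\sim\ell/2$ as $y\to0$. This proves the second assertion, and the first one for small $y$. For the remaining $y$, use $\Gamma(x)\le\sigma_n\sqrt n$. $\square$

**Lemma 5.** *Let $(C_1)$–$(C_3)$ hold and $\sigma<\infty$. Choose $r_n\to0$ with $r_n\ge1/n$ and $\mathbf P(|\theta_n^*-\theta|>r_n)\to0$, and put*

$$K_n=2\omega(r_n)\Gamma(5d\log n)+\frac12\int_{\log n}^n\Gamma\big(d\cdot(x+4\log n)\big)\,\nu(dx)+\sigma_n\sqrt n\,\Omega(n).$$

*Then there are random variables $\tilde\delta_n$ with $\mathbf P(\tilde\delta_n=\delta_n)\to1$ and*

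$$|\mathbf E\tilde\delta_n|\le K_n,\qquad\|\tilde\delta_n\|_2\le2K_n+3\sigma_n\omega(r_n).$$

*Proof.* Rescale $W_n$ so that $F_n$ is 1-Lipschitz in the maximum norm. Compose each coordinate with a 1-periodic, 1-Lipschitz function that has small range and is the identity near zero. This changes $\theta_n^*$ only with probability $o(1)$. We may therefore assume that $\theta_n^*=F_n(W_n)$, where $F_n$ is a 1-Lipschitz map from the torus $\mathbb R^d/\mathbb Z^d$ into $\Theta$.

Let $m_0=\lceil\log_2n\rceil$ and $m_1=\lfloor n/\log2\rfloor$. For $m_0\le m\le m_1$, round the coordinates of each $\psi_i(X_i)$ down to multiples of $n^{-3}2^{-m}$, and let $S_m$ be the sum of the results on the torus. It is an $x_m$-sum with $x_m=d(m\log2+3\log n)$, and it lies within $n^{-2}2^{-m}$ of $W_n$.

Translate the nested dyadic partitions of the torus by a common uniform random vector. The points $S_m$ and $W_n$ then fall in different cubes of side $2^{-m}$ with probability at most $dn^{-2}$. Hence we can fix a translation for which, with probability at least $1-2d/n$, they lie in the same cube for every $m$. Let $Q_m$ be the cube of side $2^{-m}$ containing $W_n$.

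Put $g_i=h_i/\bar h_i$, so that $\delta_n=n^{-1/2}\sum(g_i(\theta_n^*)-g_i(\theta))\xi_i$. For each cube $Q$ of side $2^{-m}$, the set $g_i(F_n(Q))$ lies in a closed interval of length $\omega(2^{-m})$. By induction on $m$, choose this interval inside the interval of the parent cube, and denote its midpoint by $z_i(Q)$. Then

$$g_i(\theta_n^*)-g_i(\theta)=\big[z_i(Q_{m_0})-g_i(\theta)\big]+\sum_{m=m_0+1}^{m_1}\big[z_i(Q_m)-z_i(Q_{m-1})\big]+\big[g_i(\theta_n^*)-z_i(Q_{m_1})\big].$$

The brackets are bounded in absolute value as follows.

- The first is a function of $Q_{m_0}$, and is at most $2\omega(r_n)$ when $|\theta_n^*-\theta|\le r_n$.
- The $m$th bracket of the sum is a function of $Q_m$. Because the intervals are nested, it is at most $\frac12\big(\omega(2^{1-m})-\omega(2^{-m})\big)=\frac12\nu\big([(m-1)\log2,\,m\log2]\big)$.
- The last is at most $\frac12\omega(2e^{-n})\le\Omega(n)$.

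To define $\tilde\delta_n$, truncate the first bracket at $\pm2\omega(r_n)$, and evaluate every bracket except the last at the cube containing the corresponding $S_m$. Apply Lemma 3 to these terms. Note that $x_{m_0}\le5d\log n$, and $x_m\le d\cdot(x+4\log n)$ for $x\ge(m-1)\log2$. The last bracket contributes at most $\sigma_n\sqrt n\,\Omega(n)$ in $L_2$. Summation gives both bounds. $\square$

*Proof of Theorem 1.* By $(C_1)$, $(C_2)$ and $(C_4)$, the denominator in (1) equals $J_n(1+o_p(1))$. Further, with $u=|\theta_n^*-\theta|$,

$$\big|M_i(\theta_n^*,X_i)-(\theta_n^*-\theta)M_i'(\theta_n^*,X_i)-M_i(\theta,X_i)\big|\le2u\sup_{|t-\theta|\le u}|M_i'(t,X_i)-M_i'(\theta,X_i)|.$$

Hence, as in [13], condition $(C_4)$ gives

$$T_n=(1+o_p(1))\big(\zeta_n-\delta_n+o_p(1)\big).\tag{20}$$

By Lemma 4, the first term of $K_n$ tends to zero and the integrand in $K_n$ is at most $Cq(x)$. So (18) gives $K_n\le CA_n+o(1)$. Part (a) now follows from Lemma 5 and (20).

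In part (b), $\sqrt x\,\Omega(x)\to0$ as $x\to\infty$. Thus the last term of $K_n$ is $o(1)$, and so are the boundary terms in (18) for $a\ge\log n$. For $x=n^t\in[\log n,n]$,

$$\frac{\Omega(x)\,dx}{\sqrt{x\ell(x)}}\le(\kappa+o(1))\frac{dt}{\sqrt{t(1-t)}}.$$

Fix a small $\eta>0$. By (18), the ranges $t<\eta$ and $t>1-\eta$ contribute at most $C\sqrt\eta+o(1)$ to $K_n$. Uniformly in the remaining range, the integrand in $K_n$ is at most $(2\sigma\sqrt{d/\pi}+o(1))q(x)$, and $q'(x)\sim1/(2\sqrt{x\ell(x)})$. Letting $\eta\to0$, we obtain

$$\limsup K_n\le\frac12\cdot2\sigma\sqrt{\frac d\pi}\cdot\frac\kappa2\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac{\kappa\sigma\sqrt{\pi d}}2.$$

The variables $\zeta_n-\tilde\delta_n$ are bounded in $L_2$, and their means are at most $K_n$ in absolute value. By (20) they have the same limit laws as $T_n$. Uniform integrability completes the proof. $\square$

*Proof of Proposition 1.* By (20) and Lemma 5, it suffices to show that $K_n\to0$ for $r_n=n^{-a}$, where we may assume $a\le1$. The derivation of (19) did not use $(C_5)$. With the Cauchy–Schwarz inequality it gives $\Gamma(x)\le C\sqrt x$, so the first and last terms of $K_n$ tend to zero.

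Put $\chi(z)=1/(1+|\log z|)$. For $z>0$ and $0\le\tau\le1$,

$$z\tau\le\tau^2\log(e/\tau)+z^2\chi(z).$$

This is clear if $z\ge1$ or $z\le\tau$. Otherwise $\log(e/\tau)\ge1/\chi(z)$, and the inequality of arithmetic and geometric means applies. Taking $z=\lambda_kZ$ with $\lambda_k=\sqrt{k2^k/n}$ and using (19), we get

$$\Gamma(10d\,2^k)\le C2^{k/2}\big(k^{-1/2}+k^{1/2}\,\mathbf EZ^2\chi(\lambda_kZ)\big).$$

Here the law of $Z$ does not depend on the choice of the $x$-sum. With $k_0=\lfloor\log_2\log n\rfloor$, the integral in $K_n$ is therefore at most

$$\sum_{k\ge k_0}\Omega(2^k)\Gamma(10d\,2^k)\le C\sum_{k\ge k_0}k^{-\beta-1/2}+C\sigma_n^2\sup_{z>0}\sum_{k\ge k_0}k^{1/2-\beta}\chi(\lambda_kz).$$

Since $\lambda_{k+1}/\lambda_k\ge\sqrt2$, the sequence $(\chi(\lambda_kz))_k$ is bounded in $l_s$ for every $s>1$, uniformly in $z$ and $n$. The sequence $k^{1/2-\beta}$ belongs to the dual space when $s$ is close to 1. So both terms tend to zero. $\square$

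In the situation of Remark 2, the image of $W_n$ on the torus is itself a $(C\log n)$-sum (the rescaling in Lemma 5 can be by an integer). Truncating $g_i(\theta_n^*)-g_i(\theta)$ at $\pm\omega(r_n)$ and applying Lemmas 3 and 4 gives $\delta_n=O_p(\omega(r_n))$, as required.

**4.3.** *Proof of Theorem 2.* One construction serves both parts.

*The preliminary estimator.* Fix a power of two $R\ge2$. Let $e_0=(1,\dots,1),e_1,\dots,e_{R-1}\in\{\pm1\}^R$ be the rows of a Hadamard matrix. Let $\Pi_r$ be the orthogonal projection onto the span of $e_1,\dots,e_r$. It annihilates constant vectors, and its diagonal entries equal $r/R$.

Take $K$ with $R^{K+1}\le n$. At each *stage* $k=0,\dots,K$, choose $R^k$ disjoint blocks in $\{1,\dots,n\}$, each consisting of $R$ disjoint cells of size $s_k=\lfloor n/R^{k+1}\rfloor$. For a block $\mathcal B$, let $\mathbf X_{\mathcal B}\in\mathbb Z^R$ be the vector of the sums of the $X_i$ over its cells.

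For $1\le r<R$, *round* $(k,r)$ consists of the contrasts $\langle e_r,\mathbf X_{\mathcal B}\rangle$ over all blocks of stage $k$. Order the rounds lexicographically, and list all contrasts accordingly as $L_1,\dots,L_N$, where $N=R^{K+1}-1<n$.

For a contrast $L_j$ of stage $k$ put $b_j=\min(Rs_k,\sqrt{Rs_k}\log n)$. Then $b_j\ge1$ for $n\ge3$. The contrasts are centred, so Hoeffding's inequality shows that the event $E_n=\{|L_j|\le b_j\text{ for all }j\}$ has probability tending to 1. Define

$$\alpha_0=n^{-2},\qquad\alpha_j=\frac{\alpha_{j-1}}{8b_j},\qquad\theta_n^*=\frac1n\sum_{i=1}^nX_i+\sum_{j=1}^N\alpha_jL_j.$$

We have $\sum_{j'>j}\alpha_{j'}b_{j'}\le\alpha_j/7$ for all $j\ge0$. In particular, the coefficients of the linear estimator $\theta_n^*$ satisfy (8).

*The weights.* Let $\mathcal C$ be the set of numbers $\sum_{j=0}^N\alpha_jl_j$ with integer *digits* $l_j$ such that $|l_j|\le b_j$ for $j\ge1$. Two digit sequences that first differ at position $j$ give numbers at least $\alpha_j-2\alpha_j/7\ge\alpha_j/2$ apart. So the digits of a point of $\mathcal C$ are unique. On $E_n$ we have $\theta_n^*\in\mathcal C$, with $l_j=L_j$ for $j\ge1$.

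Put $x_{k,r}=\log(2/\alpha_j)$, where $j$ is the last position of round $(k,r)$. Let $a_{k,r}\ge0$ be $\Omega(x_{k,r})$ minus the same quantity for the next round. For the last round, subtract nothing.

Let $t\in\mathcal C$, and let $i$ lie in the $m$th cell of a block $\mathcal B$ of stage $k$. Denote by $l(\mathcal B,r')$ the digit of $t$ at the position of the contrast $\langle e_{r'},\mathbf X_{\mathcal B}\rangle$, and put

$$\phi_{i,k,r}(t)=\operatorname{sign}\sum_{r'=1}^re_{r'}(m)\,l(\mathcal B,r').$$

If $i$ lies in no block of stage $k$, put $\phi_{i,k,r}=0$. Define

$$h_i(t)=1+\frac12\sum_{k,r}a_{k,r}\phi_{i,k,r}(t),\qquad t\in\mathcal C.$$

Suppose the digits of $t,t'\in\mathcal C$ first differ in round $(k,r)$, counting $l_0$ in the first round. The terms of earlier rounds coincide, so

$$|h_i(t)-h_i(t')|\le\Omega(x_{k,r})\le\omega(|t-t'|).$$

Also $\sum a_{k,r}\le\omega(n^{-2})$. Extend $h_i$ to $\mathbb R$ by McShane's formula $\inf_{s\in\mathcal C}\{h_i(s)+\omega(|t-s|)\}$, and truncate at $1\pm\omega(n^{-2})$. This proves (8).

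We have $M_i'\equiv1$, $J_n\sim n$ and $I_n\sim nv$, and the observations are bounded. Hence $(C)$ holds with $\bar h_i=1$ and $d=\sigma=1$.

*The bias.* Here $\theta_n^{**}-\theta=\sum h_i(\theta_n^*)(X_i-\theta)/\sum h_i(\theta_n^*)$. On $E_n$,

$$\frac1{\sqrt{nv}}\sum_i\big(h_i(\theta_n^*)-1\big)(X_i-\theta)=\frac12\sum_{k,r}a_{k,r}G_{k,r},$$

where

$$G_{k,r}=\frac1{\sqrt{nv}}\sum_{\mathcal B}\big\langle\operatorname{sign}\Pi_r\mathbf X_{\mathcal B},\ \mathbf X_{\mathcal B}-\mathbf E\mathbf X_{\mathcal B}\big\rangle.$$

The sum is over the blocks of stage $k$, and signs are taken coordinatewise. Its terms are independent, with second moments at most $R^2s_k$. Hence $\operatorname{Var}G_{k,r}\le R/v$. Since $\sum a_{k,r}\to0$ and $\sum(X_i-\theta)/\sqrt{nv}=\zeta_n+o_p(1)$, we obtain (9) with

$$B_n=\frac12\sum_{k,r}a_{k,r}\mathbf EG_{k,r}.$$

The numbers $y_{k,r}=\sqrt{rR^k}$ increase along the rounds. Let $y^-_{k,r}$ be the preceding value, with $y^-_{0,1}=0$. If $\mathbf EG_{k,r}\ge g\,y_{k,r}$ for all rounds, summation by parts gives

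$$B_n\ge\frac g2\sum_{k,r}\Omega(x_{k,r})\,(y_{k,r}-y^-_{k,r}).\tag{21}$$

*Part (a).* Take $R=2$ and the largest possible $K$. The terms in the sum defining $G_{k,1}$ are the $|L_j|$ of stage $k$. For large $n$,

$$\mathbf E|L_j|\ge(\mathbf EL_j^2)^{3/2}(\mathbf EL_j^4)^{-1/2}\ge c(v)\sqrt{s_k}.$$

As $s_k\ge n/2^{k+2}$, (21) holds with a constant $g=g(v)>0$. For an absolute constant $C_0\ge4$,

$$x_{k,1}\le\log(2n^2)+\sum_{k'\le k}2^{k'}\log(8n/2^{k'})\le C_02^k\ell(2^k)=:x_k'.$$

The $x_k'$ increase, and $x_K'\ge n$. Moreover,

$$\ell(x_k'\wedge n)\ge\max\big\{1,\ \ell(2^k)-\log(C_0\ell(2^k))\big\}\ge c\,\ell(2^k),$$

so $q(x_k'\wedge n)\le C2^{k/2}$. By (18) and (21),

$$\frac{A_n}2\le\int_0^{x_0'}\Omega q'\,dx+C\sum_{k<K}\Omega(x_k')2^{k/2}\le\int_0^{x_0'}\Omega q'\,dx+C(v)B_n.$$

The remaining integral tends to zero, because $q(x_0')=O(1)$, $q(x)\to0$ for each fixed $x$, and $\Omega(\infty)=0$. This proves (a).

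*Part (b).* Fix $R$ and $\eta\in(0,1/2)$, and take the largest $K$ with $R^K\le n^{1-\eta}$. Then $\min_ks_k\to\infty$. The vectors $(\mathbf X_{\mathcal B}-\mathbf E\mathbf X_{\mathcal B})/\sqrt{vs_k}$ have bounded second moments and converge in law, uniformly over the blocks, to a standard Gaussian vector $\mathbf Z$. The function $z\mapsto\langle\operatorname{sign}\Pi_rz,z\rangle$ is a.e. continuous and of linear growth, and

$$\mathbf E\langle\operatorname{sign}\Pi_r\mathbf Z,\mathbf Z\rangle=\mathbf E\|\Pi_r\mathbf Z\|_1=\sqrt{2rR/\pi}.$$

Hence (21) holds with $g=\sqrt{2/\pi}-o(1)$.

Stage $k'$ has $(R-1)R^{k'}$ contrasts, each with $\log(8b_j)\le\frac12\log(n/R^{k'})+\log(8\log n)$. Put $t_k=k\log R/\log n$. Summing over $k'$ shows that, uniformly for $\eta\le t_k\le1-\eta$,

$$x_{k,r}\le(1+o(1))\frac{r+1}2R^k(1-t_k)\log n,$$

and therefore

$$\Omega(x_{k,r})\ge\frac{(\kappa-o(1))\sqrt2}{\sqrt{(r+1)R^kt_k(1-t_k)}\ \log n}.$$

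Keep only these $k$, and $r\ge2$, in (21). The sum over $k$ is a Riemann sum with step $\log R/\log n$, so

$$\liminf B_n\ge\frac\kappa{\sqrt\pi}\cdot\Big(\frac1{\log R}\sum_{r=2}^{R-1}\frac{\sqrt r-\sqrt{r-1}}{\sqrt{r+1}}\Big)\cdot\int_\eta^{1-\eta}\frac{dt}{\sqrt{t(1-t)}}.$$

The middle factor tends to $1/2$ as $R\to\infty$, and the integral tends to $\pi$ as $\eta\to0$. This proves (b). $\square$

Corollary 1 follows from Theorems 1 and 2.

To verify Remark 1, repeat the construction of part (a) with $b_j=1$ and with $\operatorname{sign}L_j$ in place of $L_j$ in $\theta_n^*$. The variables $G_{k,1}$ are unchanged, but now $x_{k,1}\le C2^k$ whenever $2^k\ge\log n$. For $\omega=\omega_\beta$ with $\beta\le1$, (21) then gives

$$B_n\ge c\sum_{k:\ \log n\le2^k\le n/2}k^{-\beta}\to\infty.$$
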